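# Gradient noise drives three-block splitting to binary weights on normalized neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic three-block alternating minimization (STAM) algorithm of Bian, Liu and Zhang trains a float network and a binary copy, tied by a quadratic penalty of weight $\lambda$. We ask how close the two networks become when the layers are normalized. Let $1/\beta$ be the stepsize and $\sigma$ the level of the gradient noise. We assume a smooth loss, bounded nondegenerate noise and small $\lambda/\beta$. If no binary network is a critical point of the loss, we prove that the long-run mean squared relative distance has exact order $(1+\lambda\sigma^2/\beta)^{-1}$, for every Douglas–Rachford stepsize. Thus strong noise makes the quantization error small. A small stepsize instead switches the penalty off and leads to stationarity for the unquantized loss. We also consider a single layer whose loss has a binary local minimizer. Under a nondegeneracy condition, STAM with suitable constant parameters and strong enough noise converges almost surely to such a minimizer from every initial point, with relative error of order $t^{-1/3}$.

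## 1 Introduction

### 1.1 Background

Networks with binary weights are cheap to store and evaluate. Most training methods keep a float copy of the weights, as in BinaryConnect (Courbariaux et al., 2015), XNOR-Net (Rastegari et al., 2016), BinaryRelax (Yin et al., 2018) and ProxQuant (Bai et al., 2019). Bian, Liu and Zhang (2022) proposed to evaluate the loss only at the float copy and to tie the binary copy to it by a penalty. Their approach relies on the two copies ending up close.

Many of the networks to which these methods are applied, such as ResNet-18, use batch normalization (Ioffe and Szegedy, 2015). Multiplying a normalized layer by a positive number does not change the loss. The meaningful distance between the copies is therefore the relative one.

### 1.2 Problem formulation and motivation

Write the weights as $y=(y_1,\dots,y_K)$, with $y_k\in\mathbb R^{n_k}$ and $n_k\ge2$. Put
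$$B_k=\{\pm n_k^{-1/2}\}^{n_k},\qquad Q_k=\{se:\ s\ge0,\ e\in B_k\},\qquad Q=\textstyle\prod_kQ_k .$$
We call the elements of $B=\prod_kB_k$ *binary networks*. For a loss $G$, the model of Bian et al. is
$$\min_{x,y}\ G(y)+\frac\lambda2\|y-x\|^2+\mathcal I_Q(x).\tag{1}$$
Let $y^t$ and $u^t\in Q$ be the float and binary iterates of their algorithm, and set
$$\mathrm{err}_t=\sum_{k=1}^K\frac{\|y_k^t-u_k^t\|^2}{\|y_k^t\|^2}.$$
Our question is: *on a normalized network, what determines the size of $\mathrm{err}_t$?*

The usual reasoning about penalties suggests an answer. Near a ray of $Q$, freeze the mean gradient at $\bar g$. The distance vector then roughly follows $R^+=(1-\lambda/\beta)R-(\bar g+\text{noise})/\beta$, whose stationary mean square has order
$$\frac{\|\bar g\|^2}{\lambda^2}+\frac{\sigma^2}{\lambda\beta}.\tag{2}$$
This recommends little noise and a small stepsize.

For a normalized network, however, model (1) is degenerate. At a stationary point we have $\nabla_kG(y)=\lambda(x_k-y_k)$. This vector is orthogonal to $y_k$ by scale invariance, and to $x_k$ because $Q_k$ is a cone. Hence $x=y$ and $\nabla G(y)=0$. So (1) has *no stationary point* unless some binary network is a critical point of the float loss. We shall see that the advice given by (2) is reversed.

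### 1.3 The algorithm and related work

We state STAM for (1), with the index of $z$ shifted by one. The projection $P$ onto $Q$ acts on each layer by $Pv=\langle v,e\rangle e$, where $e=\operatorname{sign}(v)/\sqrt{n_k}$ and $\operatorname{sign}0=1$.

> **Algorithm 1 (STAM).** Choose $\lambda,\beta,\gamma>0$ and $y^0,z^0$ with $y_k^0\ne0$ and $\|z_k^0\|\le\|y_k^0\|$. For $t\ge0$ set
> $$x^t=\frac{\gamma\lambda y^t+z^t}{1+\gamma\lambda},\qquad u^t=P(2x^t-z^t),\qquad z^{t+1}=z^t+u^t-x^t,$$
> $$y^{t+1}=y^t-\frac1\beta\Big(\tilde\nabla G(y^t)+\lambda(y^t-x^t)\Big).$$

Bian et al. bound the stationarity residual of (1) when $\gamma$ is small and $\nabla G$ is globally Lipschitz. No nonconstant scale-invariant loss has a globally Lipschitz gradient. The same smoothness hypothesis underlies the analyses of nonconvex Douglas–Rachford splitting by Themelis and Patrinos (2020) and of ADMM for quantization by Huang et al. (2021). For straight-through methods, Long et al. (2023) show that a planted quantized optimum is visited infinitely often. Eamaz (2026) shows that the last layer is optimal if the quantized weights come to rest.

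The closest work concerns SGD on scale-invariant losses. Without a penalty, the norm grows and lowers the effective stepsize (Arora et al., 2019). With weight decay, the norm settles where the decay balances the growth caused by noise (van Laarhoven, 2017; Li, Lyu and Arora, 2020), and Li et al. (2022) deduce stationarity bounds. We borrow this balance, and the rescaling of parameters of Li and Arora (2020).

Weight decay, however, exerts no force on the direction of the weights. The penalty in (1) does, and its radial force vanishes on $Q$. The balance then only relates the norm to the error and determines neither of them. Both are fixed by a higher-order effect, which we identify below.

Global convergence of noisy gradient methods is known under a cooling schedule (Gelfand and Mitter, 1991), or when the noise vanishes at the optimum (Wojtowytsch, 2023). Our convergence theorem uses neither.

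### 1.4 Contributions

The results depend on the parameters through
$$a=\gamma\lambda,\qquad \mu=\lambda/\beta,\qquad \kappa=\sigma\sqrt{\lambda/\beta}.\tag{3}$$

- **Quantization error.** For every $a>0$ and small $\mu$, the long-run mean of $\mathrm{err}_t$ is at most of order $1/(1+\kappa^2)$. This order is exact if no binary network is critical (Theorem 7).
- **Small stepsizes.** As $\kappa\to0$, the long-run mean squared gradient of the *unquantized* loss tends to zero in every layer (Theorem 8).
- **Exact convergence.** For one layer and $a>1/2$, we give conditions under which STAM with constant parameters and persistent noise converges almost surely to a binary local minimizer of $G$. We also find the exact rate (Theorem 9).

Section 2 states the assumptions and results, Section 3 gives two examples, and Section 4 concludes. The proofs are in the appendices.

## 2 Gradient Estimator and Quantization Error

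### 2.1 Scale-invariant gradient estimator

Let $\mathbb E_t$ denote expectation given the history up to $(y^t,z^t)$.

**Assumption 1.** The loss $G$ is $C^3$ on $\prod_k(\mathbb R^{n_k}\setminus\{0\})$ and does not change when any $y_k$ is multiplied by a positive number.

Put $h_k(y)=\|y_k\|\nabla_kG(y)$. Then $h=(h_k)$ is the gradient at the normalized weights. It is bounded, and $h_k\perp y_k$.

**Assumption 2.** There are $\sigma\ge1$ and $\nu>0$ such that
$$\tilde\nabla_kG(y^t)=\frac{h_k(y^t)+\sigma\zeta_k^t}{\|y_k^t\|},\tag{4}$$
where $\mathbb E_t\zeta_k^t=0$, $\zeta_k^t\perp y_k^t$, $\|\zeta_k^t\|\le1$, and $\mathbb E_t\langle\zeta_k^t,\xi\rangle^2\ge\nu\|\xi\|^2$ for all $\xi\perp y_k^t$.

The orthogonality and the factor $1/\|y_k\|$ are automatic when each sampled loss is scale invariant. The real requirements are that the noise is bounded and nondegenerate.

**Conventions.** Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $G$, the dimensions, $\nu$ and $a$. Under a hypothesis $\kappa\ge\kappa_0$ they may also depend on $\kappa_0$. They do not depend on $\mu$, $\sigma$ or the initial point, except in growth rates as time tends to infinity. We always assume $\mu\le\mu_0$, where $\mu_0>0$ depends on the same data and is chosen last.

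### 2.2 Second moment of the quantization error

Multiplying all iterates by $s$ gives a run of STAM with parameters $(\lambda/s^2,\beta/s^2,\gamma s^2)$. This changes neither (3), nor $h$, nor $\mathrm{err}_t$. **We therefore assume $\lambda=\kappa$** in the lemmas and proofs.

When one layer is considered we drop the indices $k$ and $t$. A superscript $+$ denotes the next value, and $\Delta f=f^+-f$. Put
$$r=\|y\|,\quad p=y-x,\quad D=\|p\|+\|y-u\|,\quad \delta=D/r,\quad N=\|y\|^2+\tfrac\mu a\|z\|^2 .$$
The first lemma is an exact balance, valid for every $a$.

**Lemma 3.** *We have $\|z\|\le Cr$, $\delta\le C$, $N\asymp r^2$ and $r^+\ge(1-3\mu)r$. Moreover,*
$$\Delta N=-2\mu\|p\|^2-\frac\mu a\|u-x\|^2+\|\Delta y\|^2.\tag{5}$$

For a process $A_t$, let $\mathbb M[A]$ be the limit of $\frac1T\sum_{t<T}\mathbb EA_t$ along a fixed free ultrafilter. Our bounds do not depend on the ultrafilter, so they hold for both the lower and the upper limit.

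**Lemma 4.** *The following hold for each layer.*

*(a) There is $r_*>0$ such that, for $1\le j\le5$, $\sup_t\mathbb Er^{-2j}<\infty$ and $\mathbb M[r^{-2j}]\le C\,\mathbb M[r^{-2j}1_{r\ge r_*}]$. In particular $\mathbb M[r^{-2j}]\le C\,\mathbb M[r^{-2i}]$ for $0\le i\le j$.*

*(b) $\mathbb Er_T^4=O(T)$, $\ \mathbb M[r^2D^2]\le C$, and $\mathbb M[r^{-4}D^2]\le C\,\mathbb M[r^{-6}]$.*

*(c) $\mathbb M[\|y-u\|^2/r^2]\asymp\mathbb M[\delta^2]\asymp\mathbb M[r^{-4}]$.*

By (c), the problem is to find the size of $r$.

### 2.3 Convergence analysis

We need two more lemmas. The first says that $D$ relaxes to size $1/r$.

**Lemma 5.** *There is a function $U\asymp D^2$ of the state $(y,z)$ of a layer such that, for $\kappa\ge\kappa_0$ and $1\le j\le5$,*
$$\mathbb E_t\Delta U^j\le\mu\,(-cD^{2j}+Cr^{-2j}).\tag{6}$$

The second says that the noise can bring a layer far out along a ray of $Q_k$.

**Lemma 6.** *Let $\kappa\ge\kappa_0$, $r^*>r_*$ and $L\ge1$. There are $\tau,c,C>0$, which like $\mu_0$ may depend on $r^*$ and $L$, with the following property. If $r_*\le r\le r^*$ at time $t$, then with conditional probability at least $c$,*
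$$L\le r\le C\quad\text{and}\quad U\le\tfrac12\qquad\text{at time }t+4\lceil\tau/\mu\rceil.$$
*If $a>1/2$, we may also require $u/\|u\|$ to equal any prescribed element of $B_k$ at that time.*

Lemmas 3–6 are proved in Appendix A. Our main result is the following.

**Theorem 7 (Quantization error).** *Let Assumptions 1 and 2 hold and let $a>0$. There are $\mu_0,c,C>0$ such that, for all $\mu\le\mu_0$, all $\sigma\ge1$ and every initial point,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_t\le\frac{C}{1+\lambda\sigma^2/\beta}.$$
*If $\nabla G\ne0$ at every binary network, then also*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_t\ge\frac{c}{1+\lambda\sigma^2/\beta}.$$

**Remark.** At fixed $\sigma$ and $a$, no choice of $\lambda$ and $\beta\ge\lambda/\mu_0$ brings the error below $c/(1+\mu_0\sigma^2)$. Increasing $\sigma$ alone sends it to zero.

The mechanism is as follows. Near a ray, the penalty does not act on the component of the weights along the ray. The gradient is orthogonal to $y$ but not exactly to the ray. That component therefore receives fluctuations of variance about $\mu r^{-6}$ per step, and a drift of about $-\mu\kappa^{-2}r^{-3}$. The two compete at $r^4\approx\kappa^2$, where Lemma 4(c) gives an error of order $\kappa^{-2}$.

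**Theorem 8 (Small stepsizes).** *Let Assumptions 1 and 2 hold, $a>0$ and $\mu\le\mu_0$. Then*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|h(y^t)\|^2\le C\,(\lambda\sigma^2/\beta)^{1/4}.$$

Next we turn to the case excluded from the lower bound. Let $B^+$ and $B^-$ be the sets of $e\in B$ at which $\nabla G(e)=0$ and $\nabla^2G(e)$ is, respectively, positive or negative definite on $e^\perp$.

**Theorem 9 (Exact convergence).** *Let Assumptions 1 and 2 hold with $K=1$, and fix $a>1/2$ and $\kappa>0$. Suppose that $B^+\neq\emptyset$ and that every binary critical point lies in $B^+\cup B^-$. There is $\mu_0>0$, depending also on $\kappa$, such that the following holds for $\mu\le\mu_0$ and every initial point. Almost surely there is $e\in B^+$ with*
$$u^t/\|u^t\|=e\ \text{ for all large }t,\qquad y^t/\|y^t\|\to e,$$
*and, as time tends to infinity,*
$$\|y^t\|\asymp t^{1/6},\qquad \frac1T\sum_{t<T}t^{2/3}\,\mathrm{err}_t\asymp1 .$$

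Since $\mu=\kappa^2/\sigma^2$, the condition on $\mu$ asks for strong enough noise and a stepsize matched to it. Nothing is assumed about non-binary critical points. They do not trap the iterates, even if they are global minimizers. The three theorems are proved in Appendix B.

## 3 Examples

### 3.1 Injected noise

Let $G$ satisfy Assumption 1, and draw $\xi_k$ uniformly from the signed coordinate vectors of $\mathbb R^{n_k}$. The sampled losses $G(y)+\sigma\sum_k\langle\xi_k,y_k\rangle/\|y_k\|$ form a finite sum with mean $G$. They satisfy Assumption 2 with $\nu=1/\max_kn_k$. So for every such loss, injected noise reduces the long-run error to $O(\sigma^{-2})$ at fixed $\lambda,\beta,\gamma$.

### 3.2 A binary teacher with noisy labels

Let the input $\xi$ be uniform on $\{\pm1\}^n$. Let the label be $\langle\xi,e^*\rangle\pm s$ with an independent fair sign, where $e^*\in B$ and $s\ge\sqrt n$. Fit the normalized neuron $\langle\xi,y\rangle/\|y\|$ with the halved squared loss.

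Up to a constant, $G(y)=-\langle y,e^*\rangle/\|y\|$, so $B^\pm=\{\pm e^*\}$. At unit norm, the gradient noise has norm at most $\sqrt n(s+2\sqrt n)+1$ and covariance at least $s^2I$ on $y^\perp$. Hence Assumption 2 holds with $\sigma=4\sqrt n\,s$ and $\nu=1/(16n)$. By Theorem 9, for $a>1/2$ and large $s$, STAM with $\beta=\lambda\sigma^2$ almost surely outputs the teacher's signs from some time on.

## 4 Conclusion

On normalized networks, the quantization error of STAM is governed by $\lambda\sigma^2/\beta$, and its dependence on noise and stepsize is opposite to (2). At a nondegenerate binary local minimizer, the growth of the norm anneals the algorithm without a schedule.

These are long-run results with dimension-dependent constants, and we do not bound the time needed to reach that regime. We assume a smooth loss and treat parameters that are not scale invariant as fixed. Theorem 7 controls the distance to binary networks and makes no claim about their loss. Theorem 9 remains open for several layers and for $a\le1/2$.

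## Appendix A. Proofs of Lemmas 3–6

Consider one layer, of dimension $n$. Put $\rho=a/(1+a)$, $\rho_*=\max(\rho,1-\rho)<1$, and
$$v=2x-z,\qquad e=\operatorname{sign}(v)/\sqrt n,\qquad \Pi=I-ee^\top,\qquad R=\Pi y,\qquad b=-\tilde\nabla_kG(y)/\beta .$$
Then $v=x+ap$, $z=x-ap$ and $v-u=\Pi v$. Since $1/\beta=\mu/\kappa\le\sqrt\mu$, Assumption 2 gives
$$b\perp y,\qquad\|b\|\le\frac{C\sqrt\mu}r,\qquad\mathbb E_tb=-\frac{\mu h}{\kappa r},\qquad\operatorname{Var}_t\langle b,\xi\rangle\ge\frac{\nu\mu\|\xi^\perp\|^2}{r^2},\tag{7}$$
where $\xi^\perp$ is the part of $\xi$ orthogonal to $y$. The algorithm gives
$$\Delta y=b-\mu p,\qquad x^+-u=\rho(x-u+\Delta y),\qquad(1+a)p^+=p+(v-u)+\Delta y.\tag{8}$$
Since $v-u=R+(a-1)\Pi p$, it follows that
$$\|p^+\|\le\rho_*\|p\|+\|R\|+\|\Delta y\|,\qquad\|R\|\le\|y-u\|\le D\le C(\|p\|+\|R\|).\tag{9}$$
We repeatedly use the following consequence of telescoping:
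$$\text{if }\ \mathbb E_t\Delta V\le\mu A_t\ \text{ and }\ \mathbb EV_T\ge-o(T),\ \text{ then }\ \mathbb M[A]\ge0.\tag{10}$$

**Proof of Lemma 3.** We have $z^+=\frac12z+\frac12(2u-v)$, $\|2u-v\|=\|v\|$ and $v=2\rho y+(1-2\rho)z$. Thus $\|z^+\|\le\rho r+\rho_*\|z\|$.

Suppose that $\|z\|\le2(1+a)r$, as holds initially. Then $\|p\|\le3r$, and $b\perp y$ gives $r^+\ge\langle y^+,y\rangle/r\ge(1-3\mu)r$. Since $\rho\le(1-\rho_*)(1+a)$, for small $\mu$ we get
$$\|z^+\|\le(1+\rho_*)(1+a)r\le2(1+a)r^+ .$$
The stated bounds follow by induction. They also show that $r$ and $1/r$ are bounded at each fixed time, so all expectations below exist.

By the parallelogram law,
$$\Delta\|z\|^2=\tfrac12(\|v\|^2-\|z\|^2)-\|\Delta z\|^2=2a\langle x,p\rangle-\|u-x\|^2 .$$
Adding $\mu/a$ times this to $\Delta\|y\|^2=-2\mu\langle y,p\rangle+\|\Delta y\|^2$ proves (5). ∎

**Proof of Lemma 4.** By (5),
$$\tfrac12\|b\|^2-C\mu D^2\le\Delta N\le2\|b\|^2-c\mu D^2.\tag{11}$$
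Hence $N^+\ge(1-C\mu)(1+c\|b\|^2/r^2)N$. By (7), $\|b\|^2\ge c\mu/r^2$ with conditional probability at least $c$. So for $1\le j\le5$,
$$\mathbb E_t(N^+)^{-j}\le N^{-j}\big(1+C\mu-c\min(1,\mu r^{-4})\big).$$
For a small constant $r_*$ this gives
$$\mathbb E_t\Delta N^{-j}\le\mu N^{-j}(-1+C1_{r\ge r_*}),\tag{12}$$
which implies (a).

For $-2\le j\le2$ let $f_j=N^j/j$, with $f_0=\log N$. Since $N^+\ge N/2$, the first-order Taylor remainder of $f_j$ is at most $C\mu^2r^{2j-4}(D^4+r^{-4})$. Using (7), (11) and $D\le Cr$, we obtain
$$\begin{aligned}\Delta f_j&\le\mu r^{2j-4}\,(C-cr^2D^2+C\mu r^{-4}),\\ \mathbb E_t\Delta f_j&\ge\mu r^{2j-4}\,(c-Cr^2D^2-C\mu r^{-4}).\end{aligned}\tag{13}$$
Sum the first inequality over time for $j=2,-1,0$ and use (a). This proves (b) and $\mathbb M[\delta^2]\le C\,\mathbb M[r^{-4}]$.

Now suppose that $j\le1$, or that $j=2$ and $r\ge1$. Then $(N^+)^{j-1}\le(1+C\mu)N^{j-1}$, and (9) yields
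$$\Delta\big(N^{j-1}\|p\|^2\big)\le r^{2j-4}\big(-cr^2\|p\|^2+Cr^2\|R\|^2+C\mu\big).\tag{14}$$
Put $\Xi_j=M_0\mu N^{j-1}\|p\|^2-f_j$, with a large constant $M_0$. By (9), (13) and (14),
$$\mathbb E_t\Delta\Xi_j\le\mu r^{2j-4}\big(Cr^2\|R\|^2-c+C\mu r^{-4}\big).\tag{15}$$
Take $j=0$, apply (10), and absorb the last term by (a). This gives $\mathbb M[r^{-4}]\le C\,\mathbb M[\|R\|^2/r^2]$, which together with (9) proves (c). ∎

For later use, note that the last term in (15) can be dropped when $r\ge1$. Also $|\Xi_j|\le Cr^{2j}$ for $j\ne0$, and $\Xi_j\ge0$ for $j<0$.

**Proof of Lemma 5.** For $e'\in B_k$ let $\Pi'=I-e'e'^\top$ and $X_{e'}=(\Pi'y,\Pi'x,\langle p,e'\rangle)$. For a small constant $\delta_1$ define
$$U=\min\Big\{\min_{e'}\|X_{e'}\|^2,\ \delta_1^2N\Big\}.$$
If $\|X_{e'}\|^2\le\delta_1^2N$, then $\|\Pi'v\|\le C\delta_1r$ and $\|v\|\ge r/2$, which forces $e'=\pm e$. So $U=\min\{\|X_e\|^2,\delta_1^2N\}$. Since $\|X_e\|\asymp D$, we get $U\asymp D^2$.

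We claim that
$$U^+\le\|X'+\mathcal Lb\|^2\quad\text{with}\quad\|X'\|^2\le(1-c\mu)U,$$
where the vector $X'$ and the bounded linear map $\mathcal L$ are known at time $t$.

If $U=\delta_1^2N$, let $X'$ be the value of $\delta_1(y^+,\sqrt{\mu/a}\,z^+)$ at $b=0$, and use (11).

Otherwise $U=\|R\|^2+\|J\|^2$, with $J=(\Pi x,\langle p,e\rangle)$. Keep $e$ fixed and let $X'=(R',J')$ be the next value of $X_e$ at $b=0$. By (8),
$$R'=(1-\mu)R+\mu\Pi x,\qquad\|J'\|\le\rho_*(\|J\|+\mu\|p\|).$$
Therefore $\|X'\|^2\le(1-\mu)\|R\|^2+(\mu+\rho_*)\|J\|^2+C\mu^2U\le(1-\mu/2)U$. This proves the claim.

Expanding $\|X'+\mathcal Lb\|^{2j}$ and using (7), we get
$$\mathbb E_t\Delta U^j\le-c\mu U^j+C\mu\big(D^{2j-1}r^{-1}+D^{2j-2}r^{-2}+r^{-2j}\big).$$
Young's inequality gives (6). ∎

**Proof of Lemma 6.** Restart time at $t$ and put $T_0=4\lceil\tau/\mu\rceil$, with $\tau\ge1$.

*Reduction.* Up to time $T_0$ we have $r\ge r_*\exp(-C\tau)$. For small $\mu$, (13) then gives $r^4\le C((r^*)^4+\tau)$, with $C$ independent of $\tau$. Hence
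$$\sum_{T_0/2\le s<T_0}\mathbb E_s\|b\|^2\ge\frac{c\,\tau}{\sqrt{(r^*)^4+\tau}} .$$
Fix $\tau$ so that the right side is a large multiple of $L^2$. From now on constants may depend on $\tau$, so $r\asymp1$. The sum of the $\|b\|^2$ differs from the sum above by a martingale of variance $O(\mu)$.

By (11), it now suffices to prove the following for each fixed small $\iota>0$: with probability bounded below independently of $\mu$, we have $D\le\iota$ throughout $[T_0/2,T_0]$.

*A barrier.* We use a discrete barrier of the kind used by Krylov and Safonov (1979). Let $Z_s\ge0$ be adapted. Let $\Lambda_s\asymp1$ be deterministic, with $|\Delta\Lambda|\le C\mu$ and $Z_0\le\Lambda_0/2$. Suppose that
$$Z^+\le Z+\xi-A+C\mu,\qquad\mathbb E_s\xi=0,\qquad|\xi|\le C\sqrt\mu,\tag{16}$$
where $A\ge0$ is known at time $s$. Suppose also that whenever $\Lambda/2\le Z<\Lambda$, either $A\ge\sqrt\mu$ or $\mathbb E_s\xi^2\ge c\mu$.

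Put $\phi=1-Z/\Lambda$. If $\phi>0$, then $\phi^+\ge\phi-C\mu+(A-\xi)/\Lambda^+$, and we claim that
$$\mathbb E_s\max(\phi^+,0)^4\ge(1-C\mu)\phi^4-C\mu^{3/2}.$$
If $\phi>1/2$ or $A\ge\sqrt\mu$, this follows from Jensen's inequality. Otherwise, drop $A$. Taylor's formula gives the lower bound $\phi^4-C\mu\phi^3+c\mu\phi^2-C\mu^{3/2}$, and Young's inequality proves the claim.

Iterate this bound, killing the process when $\phi\le0$. It follows that $Z<\Lambda$ up to time $T_0$ with probability at least $c-C\sqrt\mu$.

*The case $a>1/2$.* Let $e^*\in B_k$ be prescribed. Let $\vartheta_s$ move on the unit sphere, in steps $O(\mu)$, from the initial direction of $y$ to $e^*$ during $[0,T_0/4]$, and then stay there. Take $Z=\|y/r-\vartheta\|^2$ and a small constant $\Lambda$.

Then (16) holds with $A=0$ and $\xi=-2\langle\vartheta,b-\mathbb E_sb\rangle/r$. The variance condition follows from (7), because $\|\vartheta^\perp\|^2=Z(1-Z/4)$.

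On the barrier event, $\operatorname{dist}(y,Q_k)\le C\sqrt\Lambda$ after time $T_0/4$, with $C$ independent of $\Lambda$. Moreover,
$$\|v-u\|=\operatorname{dist}(v,Q_k)\le\operatorname{dist}(y,Q_k)+|a-1|\,\|p\| .$$
So (8) gives
$$\|p^+\|\le\frac{1+|a-1|}{1+a}\|p\|+C\sqrt\Lambda+C\sqrt\mu .$$
The factor is less than one because $a>1/2$. Hence $D\le\iota$ after time $T_0/2$, if $\Lambda$ and then $\mu$ are small. Since $y/r$ is close to $e^*$, we also have $u/\|u\|=e^*$.

*The case $a\le1/2$.* Take
$$Z=\|y-u\|^2+a'\|x-u\|^2\asymp D^2,\qquad a'=(1-a)/a .$$
This is a multiple of the Douglas–Rachford envelope (see Themelis and Patrinos, 2020). Let $\Lambda$ decrease linearly from a large constant to $c\iota^2$ during $[0,T_0/2]$, and then stay there.

Since $v=ay+(1-a)x$, the point $u$ minimizes the expression for $Z$ over $Q_k$. Comparing $u^+$ with $u$ and using (8), we obtain (16) with
$$A=a'(1-\rho^2)\|x-u\|^2,\qquad\xi=2\big\langle y-u+a'\rho^2(x-u),\ b-\mathbb E_sb\big\rangle .$$

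Suppose that $A<\sqrt\mu$ and $Z\ge\Lambda/2$. Then $x-u=O(\mu^{1/4})$, so $a(y-u)=\Pi v+O(\mu^{1/4})$. It follows that $\|R\|^2=Z-O(\mu^{1/4})\ge c$. Since $\|v\|\le\sqrt n\|u\|$, it also follows that $\|u\|\ge cr$. Thus $\|(y-u)^\perp\|=\|u\|\,\|R\|/r\ge c$, and (7) gives $\mathbb E_s\xi^2\ge c\mu$. The barrier applies. ∎

## Appendix B. Proofs of Theorems 7–9

We use perturbed test functions (Kushner, 1984) and supermartingale criteria for recurrence and escape (Menshikov et al., 2017). Two combinations of $y$ and $z$ remove the lag of the Douglas–Rachford step:
$$w=y+\tfrac\mu az,\quad\Delta w=b-\tfrac\mu a\Pi v;\qquad\quad m=y+\mu z,\quad\Delta m=b-\mu(y-u).\tag{17}$$
Put
$$\mathcal E=\mathbb M[\mathrm{err}],\qquad\omega=\sum_k(\delta_k+r_k^{-2}),\qquad\psi=\sum_k\frac{\|h_k\|}{r_k^2},\qquad q_k=\langle\nabla_kG(y),y_k-u_k\rangle .$$
Then $q_k=-\langle\nabla_kG(y),u_k\rangle$ and $|q_k|\le C\delta_k$. Lemma 4 gives $\mathbb M[\omega^2+\omega^4+\psi^2]\le C\mathcal E\le C$. For $\kappa\ge\kappa_0$, Lemma 5 gives $\mathbb M[D_k^4]\le C\mathcal E$.

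For each layer, fix smooth functions $\chi_e$, $e\in B_k$, with values in $[0,1]$ and homogeneous of degree zero. Choose them equal to one near $e$, with disjoint supports inside the open orthants.

We first establish three estimates.

**The scale along a ray.** Let $S=\|Pw\|=\max_{e'\in B_k}\langle w,e'\rangle$, so that $S\asymp r$. Let $\ell=1+\mu/a$. Call the state of a layer *regular* if $r\ge1$ and $\delta\le\delta_0$, where $\delta_0$ is a small constant.

In a regular state, the directions of $v,w,m$ and of their next values lie within $C(\delta_0+\sqrt\mu)$ of $e$. So $\chi_e=1$ at all of them, and (17) gives
$$e^+=e,\qquad S^+=S+\langle b,e\rangle .$$
Also $S=\ell r(1+O(\delta))$ and $\|u\|=r(1+O(\delta))$. The part of $e$ orthogonal to $y$ has norm $\|R\|/r$. Hence, by (7),
$$\mathbb E_t\langle b,e\rangle=\frac{\mu q}{\kappa\|u\|},\qquad|\langle b,e\rangle|\le\frac{C\sqrt\mu\,\|R\|}{r^2},\qquad\mathbb E_t\langle b,e\rangle^2\ge\frac{\nu\mu\|R\|^2}{r^4}.$$
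For $j\in\{-2,2,4,6\}$ it follows that, in regular states,
$$\mathbb E_t\Delta S^j=j\ell^{j-1}\frac\mu\kappa\,r^{j-2}q\,(1+O(\delta))+O\big(\mu r^{j-6}\|R\|^2\big).\tag{18}$$
For $j=2$ the last term is at least $\nu\mu r^{-4}\|R\|^2$.

We also need a smooth version of $S^4$:
$$\Psi(w)=\sum_{e'}\chi_{e'}(w)\langle w,e'\rangle^4+\Big(1-\sum_{e'}\chi_{e'}(w)\Big)\|w\|^4 .$$
It is $C^2$, homogeneous of degree four, and $\Psi\asymp r^4$. In regular states $\Delta\Psi=\Delta S^4$.

Let $\kappa\ge\kappa_0$. In any state, Taylor's formula gives $|\mathbb E_t\Delta\Psi|\le C\mu(r^4+r^{-4})$. In a state that is not regular we have $r^4\le C(D^4+r^{-4})$. Using also $\delta^2\le D^4+r^{-4}$, we obtain in every state
$$\mathbb E_t\Delta\Psi\le4\ell^3\frac\mu\kappa r^2q+C\mu\big(D^2/\kappa+D^4+r^{-4}\big).\tag{19}$$

**The loss.** Because $b_k\perp y_k$, the segment from $m_k$ to $m_k^+$ stays outside the ball of radius $r_k/2$. Taylor's formula therefore applies to $G(m)$ in every state. Moreover,
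$$\alpha:=\sum_k\frac{\|\Delta m_k\|}{r_k}\le C\sqrt\mu\,\omega,\qquad m_k=(1+\mu)y_k+O(\mu D_k),\qquad h(m)=h(y)+O(\mu\omega).$$
Using (7), (17) and $\mu/\kappa\le1$, we find
$$\mathbb E_t\Delta G(m)=-\frac\mu{1+\mu}\sum_k\Big(\frac{\|h_k\|^2}{\kappa r_k^2}+q_k\Big)+O(\mu\omega^2).$$
Since $G$ is bounded, (10) yields
$$-\sum_k\mathbb M[q_k]\le C\mathcal E+\frac C\kappa\sum_k\mathbb M[r_k^{-2}].\tag{20}$$

Apply the same expansion to $G(m)\sum_k\|m_k\|^{-2}$. The additional first-order terms are controlled by $|\langle m_k,\mathbb E_t\Delta m_k\rangle|\le C\mu(1+r_k^2)$, which holds because $h_k\perp y_k$. The remainder is $O(\omega\alpha^2)$. So the conditional increment is at most $\mu(-c\psi^2/\kappa+C+C\omega^3)$, and (10) gives
$$\mathbb M[\psi^2]\le C\kappa.\tag{21}$$

**A corrector for one layer.** Fix $k$ and define
$$\Gamma(m)=\|m_k\|\sum_{e'\in B_k}\chi_{e'}(m_k)\,\big\langle\nabla_kG(m_1,\dots,e',\dots,m_K),\ m_k\big\rangle,$$
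with $e'$ in position $k$. This function is $C^2$, of degree two in $m_k$ and of degree zero in the other layers.

For $m_k\in Q_k$ we have $\nabla_k\Gamma=\|m_k\|h_k(m)$. Since $\operatorname{dist}(m_k,Q_k)\le CD_k$, homogeneity gives in every state
$$\nabla_k\Gamma(m)=(1+\mu)r_k\big(h_k+O(\delta_k+\mu\omega)\big).$$
In the inner product defining $\Gamma$, we may replace $m_k$ by its part orthogonal to $e'$. Hence the first and second derivatives of $\Gamma$ in the other layers, multiplied by the norms of those layers, are $O(r_kD_k)$.

Update the other layers first. This changes $\Gamma$, in conditional mean, by $O\big(\mu r_kD_k(\psi/\kappa+\omega+\omega^2)\big)$. Then update layer $k$. This adds $\langle\nabla_k\Gamma(m),\Delta m_k\rangle$, together with an error
$$O(r_k\alpha\|\Delta m_k\|)=O\big(\mu(1+r_kD_k)\omega\big).$$
Since $\delta_k\|h_k\|\le r_kD_k\psi$, we arrive at
$$\mathbb E_t\Delta\Gamma=-\mu(1+\mu)\Big(\frac{\|h_k\|^2}\kappa+r_k^2q_k\Big)+O\Big(\mu(1+r_kD_k)\big(\omega+\omega^2+\psi/\kappa\big)\Big).\tag{22}$$
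We have $|\Gamma|\le Cr_k^2$, and $\mathbb Er_k^2=o(T)$ at time $T$ by Lemma 4(b). So (10), the Cauchy–Schwarz inequality and Lemma 4(b) give
$$\mathbb M[\|h_k\|^2]\le-\kappa\,\mathbb M[r_k^2q_k]+C\kappa\sqrt{\mathcal E}+C\sqrt{\mathbb M[\psi^2]}.\tag{23}$$

**Proof of Theorem 8.** Since $|r_k^2q_k|\le Cr_kD_k$, Lemma 4(b), (21) and (23) give $\mathbb M[\|h\|^2]\le C(\kappa+\sqrt\kappa)$. This is the claim for $\kappa\le1$. For $\kappa>1$ the claim holds because $h$ is bounded. ∎

**Proof of Theorem 7.** *Lower bound.* Let $g_0=\min_B\|\nabla G\|^2>0$. The direction of $y_k$ is within $2\delta_k$ of $B_k$, so
$$\mathbb M[\|h\|^2]\ge g_0-C\sqrt{\mathcal E}.$$
By Theorem 8 there is a constant $\kappa_0>0$ such that $\mathcal E\ge c$ whenever $\kappa\le\kappa_0$.

For $\kappa\ge\kappa_0$, apply (10) to (19). This gives
$$-\kappa\,\mathbb M[r_k^2q_k]\le C\kappa\sqrt{\mathcal E}+C\kappa^2\mathcal E .$$
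Insert this in (23) and sum over $k$. We get $g_0\le C(\kappa\sqrt{\mathcal E}+\kappa^2\mathcal E)$, so $\mathcal E\ge c/\kappa^2$.

*Upper bound.* Since $\mathrm{err}_t\le C$, we may assume $\kappa\ge1$. Consider one layer in a state with $r\ge1$. The function $S^2$ is convex in $w$, so $\mathbb E_t\Delta S^2\ge-2S\|\mathbb E_t\Delta w\|\ge-C\mu r^2$. Together with (18), this gives
$$\mathbb E_t\Delta S^2\ge\mu\Big(\frac{2\ell q-C\delta^2}\kappa+\nu r^{-4}\|R\|^2-Cr^21_{\delta>\delta_0}\Big).$$

Put $\Phi=S^2-\epsilon\,\Xi_{-1}-U^4$, with a small constant $\epsilon$. By (15), the second term trades $\nu r^{-4}\|R\|^2$ for $cr^{-6}$. By (6), the third contributes $cD^8-Cr^{-8}$, and $cD^8$ dominates $Cr^21_{\delta>\delta_0}$ for large $r$. So there is a constant $r_1$ such that
$$\mathbb E_t\Delta\Phi\ge\mu\Big(\frac{2\ell q-C\delta^2}\kappa+cr^{-6}\Big)\qquad\text{if }r\ge r_1 .$$

Since $\Phi\le Cr^2$, we can choose a constant $M$ such that $\Phi>M$ implies $r\ge r_1$. Let $I=1_{\Phi>M}$. There is then a constant $L\ge1$ such that $I=1$ whenever $r\ge L$ and $U\le1$. Thus $1-I\le C(r^{-4}+D^4)$, and $\mathbb M[1-I]\le C\mathcal E$.

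We have $\Delta\max(\Phi,M)\ge I\,\Delta\Phi$. Apply (10) to $-\max(\Phi,M)$, use $|q|\le C$, sum over the layers and insert (20). The result is
$$\sum_k\mathbb M[I_kr_k^{-6}]\le\frac C\kappa\mathcal E+\frac C{\kappa^2}\sum_k\mathbb M[r_k^{-2}].\tag{24}$$

Next we remove the factor $I$. For $r^*\ge L$, Lemma 4(b) gives
$$\mathbb M[(1-I)r^{-6}1_{r>r^*}]\le C(r^*)^{-2}\,\mathbb M[r^{-4}D^2]\le C(r^*)^{-2}\,\mathbb M[r^{-6}].$$
Fix $r^*$ so large that this term can be absorbed in Lemma 4(a). Then
$$\mathbb M[r^{-6}]\le C\,\mathbb M[Ir^{-6}]+C\,\mathbb M[1_{r_*\le r\le r^*}].$$
The mean of a bounded process is invariant under time shifts. So Lemma 6 bounds the last term by $C\,\mathbb M[Ir^{-6}]$.

Let $\mathcal A=\sum_k\mathbb M[r_k^{-6}]$. By Lemma 4(c) and Hölder's inequality, $\mathcal E\le C\mathcal A^{2/3}$. Now (24) gives
$$\mathcal A\le C\kappa^{-1}\mathcal A^{2/3}+C\kappa^{-2}\mathcal A^{1/3}.$$
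Hence $\mathcal A\le C\kappa^{-3}$ and $\mathcal E\le C\kappa^{-2}$. ∎

**Proof of Theorem 9.** Constants may now depend on $\kappa$. In a regular state put $\bar r=\langle y,e\rangle$. Since $\nabla G(y)\perp y$,
$$q=\frac{\|u\|}{\bar r}\,\big\langle\nabla G(e+R/\bar r),\,R/\bar r\big\rangle .$$
After decreasing $\delta_0$ we therefore have
$$\pm q\asymp\|R\|^2/r^2\qquad\text{in regular states with }e\in B^\pm.\tag{25}$$
Let $\mathcal C$ be the event that $r\to\infty$ and that, from some time on, $U\le1$ and $e$ is a fixed element of $B^+$. On $\mathcal C$ we have $\delta\to0$, so the first two assertions hold.

*Step 1: capture.* For $M\ge1$ and a small constant $\epsilon$, put
$$W=M(S^{-2}+\epsilon\,\Xi_{-2})+U^5\ge0 .$$
By (6), (15), (18) and (25), there is $r_1$, independent of $M$, such that
$$\mathbb E_t\Delta W\le-c\mu r^{-8}$$
in regular states with $e\in B^+$ and $r\ge r_1$.

Fix $M$ so large that $W<1$ forces the state to be regular with $r\ge r_1$. Then $e$ does not change while $W<1$. Fix $L\ge1$ such that $r\ge L$ and $U\le\frac12$ imply $W\le\frac12$. Call a state with $r\ge L$, $U\le\frac12$ and $e\in B^+$ an *entry state*.

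From an entry state, the maximal inequality for nonnegative supermartingales shows that $W<1$ forever with probability at least $\frac12$. On that event $\sum_tr^{-8}<\infty$ almost surely, so $\mathcal C$ occurs.

*Step 2: recurrence.* Put
$$V=\Psi(w)+\frac{4\ell^3}{\kappa(1+\mu)}\Gamma(m)+\epsilon'\,\Xi_1+M'U^2,$$
with $\epsilon'\le1$ small and $M'$ large. Since $V\ge cr^4-Cr^2$, it is bounded below. The terms containing $q$ in (19) and (22) cancel. Together with (6) and (15), this gives for $r\ge1$
$$\mathbb E_t\Delta V\le\mu\Big(-c\|h\|^2+C(D^2+D^4+r^{-2})-cM'D^4+CM'r^{-4}\Big).$$
Consider a state that is not an entry state and has $r>r^*$, where $r^*\ge\max(L,2r_*)$ is chosen large after $\epsilon'$ and $M'$. There are three cases.

- If $U>\frac12$, the term $-cM'D^4$ dominates, and $\mathbb E_t\Delta V\le-c\mu$.
- If $U\le\frac12$ and $e$ is not critical, then $\|h\|^2\ge c$. Young's inequality absorbs $CD^2$, and again $\mathbb E_t\Delta V\le-c\mu$.
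- If $U\le\frac12$ and $e\in B^-$, the state is regular and $\Gamma(m)=\Gamma(m^+)=0$. By (18) and (25), $\mathbb E_t\Delta\Psi\le-c\mu\|R\|^2$. Then (15) and (6) give $\mathbb E_t\Delta V\le\mu(-c\epsilon'r^{-2}+CM'r^{-4})$.

In all cases $\mathbb E_t\Delta V\le-c\mu r^{-2}$. A trajectory that stayed forever among these states would almost surely have $\sum_tr^{-2}<\infty$. This is impossible, because (13) gives $r^4=O(t)$ along such a trajectory.

By (12), the trajectory almost surely does not stay in $\{r<r_*\}$ forever either. By Lemma 3, it cannot jump from $\{r>r^*\}$ to $\{r<r_*\}$. So almost surely, infinitely often, it is in an entry state or has $r_*\le r\le r^*$.

At all these times the conditional probability of $\mathcal C$ is at least $c$, by Lemma 6 and Step 1. Lévy's zero–one law gives $\mathbb P(\mathcal C)=1$.

*Step 3: the rate.* Put $A_t=\sum_{s<t}r_s^2\|R_s\|^2$ and $\hat r_t=\max_{s\le t}r_s$. By (18) and (25), for all large times,
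$$\mathbb E_s\Delta S^6\asymp\mu r^2\|R\|^2,\qquad|\Delta S^6|\le Cr^3\|R\| .$$
The martingale part of $S_t^6$ therefore has predictable quadratic variation $O(1+\hat r_t^4A_t)$. By the strong law for martingales, this part is almost surely
$$O\big(1+(\hat r_t^4A_t)^{0.55}\big)=o(\hat r_t^6+A_t).$$
Taking running maxima gives $\hat r_t^6=O(A_t)$, and hence $r_t^6\asymp A_t$.

The first inequality of (13), with $j=2$, gives $A_t\le\sum_{s<t}r^2D^2\le Ct$ for large $t$. In particular $N_t^2=o(t)$.

For the converse, (11) gives $\Delta N^2\ge cr^2\|b\|^2-C\mu r^2D^2$. The variables $r^2\|b\|^2$ are bounded, with conditional mean at least $\nu\mu$. So the strong law yields $\sum_{s<t}r^2D^2\ge ct$ for large $t$, with $c$ independent of $\mu$. By (9) and (14), this sum is at most $CA_t+C\mu t+O(1)$. For small $\mu$ we conclude that $A_t\asymp t$, and so $r_t\asymp t^{1/6}$.

Finally, $r^2\|R\|^2\le r^4\,\mathrm{err}\le r^2D^2$. Hence $\sum_{t<T}r_t^4\,\mathrm{err}_t\asymp T$, which gives the last assertion. ∎

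## References

- S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.
- Y. Bai, Y.-X. Wang, E. Liberty. ProxQuant: quantized neural networks via proximal operators. *ICLR*, 2019.
- F. Bian, R. Liu, X. Zhang. A stochastic three-block splitting algorithm and its application to quantized deep neural networks. arXiv:2204.11065, 2022.
- M. Courbariaux, Y. Bengio, J.-P. David. BinaryConnect: training deep neural networks with binary weights during propagations. *NeurIPS*, 2015.
- A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547, 2026.
- S. Gelfand, S. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.*, 1991.
- T. Huang, P. Singhania, M. Sanjabi, P. Mitra, M. Razaviyayn. Alternating direction method of multipliers for quantization. *AISTATS*, 2021.
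- S. Ioffe, C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.
- N. Krylov, M. Safonov. An estimate for the probability of a diffusion process hitting a set of positive measure. *Dokl. Akad. Nauk SSSR*, 1979.
- H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
- Z. Li, S. Arora. An exponential learning rate schedule for deep learning. *ICLR*, 2020.
- Z. Li, S. Bhojanapalli, M. Zaheer, S. Reddi, S. Kumar. Robust training of neural networks using scale invariant architectures. *ICML*, 2022.
- Z. Li, K. Lyu, S. Arora. Reconciling modern deep learning with traditional optimization analyses: the intrinsic learning rate. *NeurIPS*, 2020.
- Z. Long, P. Yin, J. Xin. Recurrence of optimum for training weight and activation quantized networks. *Appl. Comput. Harmon. Anal.*, 2023.
- M. Menshikov, S. Popov, A. Wade. *Non-homogeneous Random Walks*. Cambridge University Press, 2017.
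- M. Rastegari, V. Ordonez, J. Redmon, A. Farhadi. XNOR-Net: ImageNet classification using binary convolutional neural networks. *ECCV*, 2016.
- A. Themelis, P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.*, 2020.
- T. van Laarhoven. L2 regularization versus batch and weight normalization. arXiv:1706.05350, 2017.
- S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I: discrete time analysis. *J. Nonlinear Sci.*, 2023.
- P. Yin, S. Zhang, J. Lyu, S. Osher, Y. Qi, J. Xin. BinaryRelax: a relaxation approach for training deep neural networks with quantized weights. *SIAM J. Imaging Sci.*, 2018.
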